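\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bf\large Moment-assisted summaries of near-optimal size for fitting\\ Cox submodels with bounded covariates and coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsampling estimator for the Cox model can match the whole-data fit when it is corrected by whole-data moments, but the moments that achieve this depend on the model being fitted. We ask how small a single summary of the data can be if it must serve every submodel. Suppose that $n$ subjects have $p=(\log n)^{\gamma+o(1)}$ bounded covariates with $\gamma>1$, that each covariate path has total variation at most $V\le n$, and that the coefficients lie in a fixed $\ell_1$ ball. We prove that, up to a factor $n^{o(1)}$,
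\[
n^{\theta}(1+V)^{1-\theta}\ \text{bits},\qquad \theta=\frac{\gamma-1}{\gamma+1},
\]
are necessary and sufficient to reproduce the partial likelihood score to accuracy $n^{-1/2}$. The bound is attained by combining moments with a subsample. From this summary alone, every well-conditioned submodel can be fitted to within $o(n^{-1/2})$ of its whole-data estimate, whether or not it is correctly specified. The lower bound applies to summaries of any form. It holds even if only the submodel estimates are required and the data follow a Cox model with at most two nonzero coefficients.
\end{abstract}

\section{Introduction}

Regression analysis of censored failure times is usually based on the model of \citet{cox72} and its partial likelihood \citep{cox75}. Each evaluation of this likelihood reads all $n$ records. With time-dependent covariates, a direct evaluation takes order $n^2$ operations. An analysis rarely pays this price only once, because covariates are added and removed, penalties are tuned, and time-varying effects are tried before a model is reported.

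Subsampling replaces the data by a small object that can be used repeatedly. Good sampling probabilities for the Cox model have been derived by \citet{keret23} and \citet{zhang24}. They reduce the variance of the subsample estimator, but its error remains of order $r^{-1/2}$ for a subsample of size $r$.

Whole-data efficiency can be recovered by one further pass over the data. \citet{wang24} update a subsample estimator with the whole-data efficient score. \citet{su25} combine the subsample score with whole-data sample moments in their MCox estimator. They show that the whole-data variance is attained exactly when the moment function spans the efficient score. That score changes with the model, so both methods return to the whole data for each new model. In linear regression there is no such difficulty, since one cross-product matrix determines the fits of all $2^p$ submodels. It is natural to ask whether the Cox model has an approximate counterpart of this matrix, how large it must be, and whether moments and subsamples are the right things to store.

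We answer these questions for bounded covariates and coefficients in a fixed $\ell_1$ ball. Let $p=(\log n)^{\gamma+o(1)}$ with $\gamma>1$, and let $V$ bound the total variation of each covariate path. Consider an accuracy $\varepsilon$ that is a negative power of $n$, with $V\le\varepsilon^{-2}\le n$. The smallest summary that determines the score to accuracy $\varepsilon$ has
\begin{equation}\label{eq:main}
\varepsilon^{-2\theta}(1+V)^{1-\theta}\,n^{o(1)}\ \text{bits},\qquad \theta=\frac{\gamma-1}{\gamma+1}.
\end{equation}
A moment-assisted subsample attains this size. No summary of any kind has a smaller exponent, even if it is only asked to return submodel estimates. Table~\ref{tab:size} lists some cases. Polylogarithmic $p$ is the range in which the whole transition takes place. For bounded $V$ and $\varepsilon=n^{-1/2}$, a summary of $n^{o(1)}$ bits suffices when $\gamma\le1$, while $n^{1-o(1)}$ bits are needed once $p$ exceeds every power of $\log n$.

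\begin{table}[htbp]
\centering
\caption{Optimal summary size at accuracy $n^{-1/2}$, up to factors $n^{o(1)}$, for bounded covariates and coefficients in a fixed $\ell_1$ ball. Time-independent covariates have $V=0$.}\label{tab:size}
\begin{tabular}{lccc}
\toprule
Number of covariates & $V=O(1)$ & $V=n^{1/2}$ & $V=n$\\
\midrule
$(\log n)^{3/2}$ & $n^{1/5}$ & $n^{3/5}$ & $n$\\
$(\log n)^{2}$ & $n^{1/3}$ & $n^{2/3}$ & $n$\\
$(\log n)^{3}$ & $n^{1/2}$ & $n^{3/4}$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. \citet{huggins17} use polynomial moments as approximate sufficient statistics for generalized linear models. \citet{bardenet17} and \citet{quiroz19} use Taylor polynomials as control variates for subsampled log-likelihoods. \citet{liberty16} prove space lower bounds for summaries of high-order marginal frequencies. The closest result is that of \citet{chen26}. They obtain nearly tight space bounds for a single sum of exponentials over a Euclidean ball in polylogarithmic dimension, by storing low-order moments together with a coreset. We use the same balance between moments and a sample, with the $\ell_\infty$ and $\ell_1$ constraints that are usual in survival analysis.

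The partial likelihood, however, averages the \emph{logarithms} of up to $n$ different sums of exponentials. \citet{iash26} group neighbouring risk sets for time-independent covariates, and their second-order error bound calls for more than $n^{1/4}$ groups at whole-data accuracy. We correct the grouping to arbitrary order by sampling sums of covariate vectors from a common risk set. For bounded $V$, the time axis then does not affect the exponent. The lower bound requires two further steps. It must recover information from fitted coefficients rather than from likelihood values, and it must separate the contributions of different periods of follow-up, which the partial likelihood adds together.

Section~\ref{sec:method} constructs the summary, states the upper and lower bounds, and relates the construction to existing methods. Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~A.

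\section{Methodology}\label{sec:method}

\subsection{Model Setup}

For subject $i=1,\dots,n$, let $Y_i$ be the follow-up time, $\Delta_i$ the failure indicator, and $X_i(t)\in\mathbb{R}^p$ the covariate vector at time $t\le Y_i$. The Cox model specifies the hazard $\lambda_0(t)\exp\{\beta_0^{\T}X(t)\}$. Let $\cR(t)=\{j:Y_j\ge t\}$ and
\[
S(t,\beta)=\frac{1}{|\cR(t)|}\sum_{j\in\cR(t)}e^{\beta^{\T}X_j(t)},\qquad
\hat\mu=\frac1n\sum_{i=1}^n\Delta_iX_i(Y_i).
\]
Up to an additive constant, and with Breslow's convention for ties, the normalized log partial likelihood is
\[
\hat\ell(\beta)=\beta^{\T}\hat\mu-\frac1n\sum_{i=1}^n\Delta_i\log S(Y_i,\beta).
\]
Its score is $\widehat U=\nabla\hat\ell$ and its information matrix is $\widehat\Sigma=-\nabla^2\hat\ell$.

Fix $R>0$ and put $\Theta=\{\beta\in\mathbb{R}^p:\|\beta\|_1\le R\}$. A submodel is a set $M\subset\{1,\dots,p\}$. Let $\Theta_M$ consist of the elements of $\Theta$ supported on $M$, and let the whole-data estimate $\hat\beta_M$ maximize $\hat\ell$ over $\Theta_M$. A submodel is generally misspecified. When the records are independent draws from a law $P$, its target $\beta_M^*(P)$ is the maximizer over $\Theta_M$ of
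\[
\ell_P(\beta)=E\big[\Delta\{\beta^{\T}X(Y)-\log s_P(Y,\beta)\}\big],\qquad
s_P(t,\beta)=E\{e^{\beta^{\T}X(t)}\mid Y\ge t\};
\]
see \citet{struthers86}. A summary is a string of bits computed from the data before any submodel is chosen.

\subsection{Moment-assisted Summary}\label{sec:summary}

The construction rests on two facts. Over a period in which the risk set changes little, $\log S$ is very close to a polynomial of low degree in $S$. Moreover, $S^q$ is the moment generating function of a sum of $q$ independent draws from the risk set. The tuning parameters are integers $m\ge1$ and $k\ge0$ and a number $L>0$. All draws below are independent and made with replacement.

\emph{Step 1: blocks.} List the failure times as $t_1\le t_2\le\cdots$, write $\cR_i=\cR(t_i)$, and set
\begin{equation}\label{eq:clock}
d_i=\frac{1}{|\cR_{i+1}|}\sum_{j\in\cR_{i+1}}\|X_j(t_{i+1})-X_j(t_i)\|_\infty+1-\frac{|\cR_{i+1}|}{|\cR_i|}.
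\end{equation}
Failures $i$ with the same value of $\lfloor n^{1/m}\sum_{i'<i}d_{i'}\rfloor$ form a block. Let there be $K$ blocks, and let block $b$ contain $nw_b$ failures. For data stored as a list of covariate changes, the $d_i$ are found by sorting and scanning the list. For paths on $[0,\tau]$ with Lipschitz constant $V/\tau$, the first term in \eqref{eq:clock} may be replaced by $V(t_{i+1}-t_i)/\tau$.

\emph{Step 2: pilots.} At the first failure time of block $b$, draw $\lceil n^{3/m}\rceil$ subjects uniformly from the risk set and store their current covariates. Let $\widetilde S_b(\beta)$ be the average of $e^{\beta^{\T}x}$ over these stored vectors $x$.

\emph{Step 3: moments and subsample.} For $q=1,\dots,m$, generate a vector $W_{bq}$ as follows. Choose a failure $i$ uniformly from block $b$, choose $q$ subjects uniformly from $\cR_i$, and add their covariate vectors at time $t_i$. Given the data,
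\begin{equation}\label{eq:power}
G_{bq}(\beta):=E\,e^{\beta^{\T}W_{bq}}=\frac{1}{nw_b}\sum_{i\in\text{block }b}S(t_i,\beta)^q .
\end{equation}
Put $r_{bj}=\lceil w_bL/(j!)^2\rceil$. For each degree $j=1,\dots,k$, generate $r_{bj}$ copies of $W_{bq}$ and store only the averages $\tilde\mu_{bq\alpha}$ of the monomials $W_{bq}^{\alpha}$ with $|\alpha|=j$. Then generate $r_{b,k+1}$ further copies and store them as a subsample $\mathcal{W}_{bq}$. An unbiased estimator of \eqref{eq:power} is
\[
\widetilde G_{bq}(\beta)=1+\sum_{1\le|\alpha|\le k}\frac{\tilde\mu_{bq\alpha}\beta^{\alpha}}{\alpha!}
+\frac{1}{r_{b,k+1}}\sum_{W\in\mathcal{W}_{bq}}\Big\{e^{\beta^{\T}W}-\sum_{j=0}^k\frac{(\beta^{\T}W)^j}{j!}\Big\}.
\]

The summary consists of $\hat\mu$, the weights $w_b$, the pilots, the moments and the subsamples. Covariate values are rounded to multiples of $n^{-2}$ before they enter these quantities. Define $c_0,\dots,c_m$ by
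\[
\sum_{q=0}^mc_qz^q=\sum_{q=1}^m\frac{(-1)^{q+1}}{q}(z-1)^q .
\]
The log partial likelihood is reconstructed as
\begin{equation}\label{eq:recon}
\tilde\ell(\beta)=\beta^{\T}\hat\mu-\sum_{b=1}^Kw_b\Big\{\log\widetilde S_b(\beta)+c_0+\sum_{q=1}^mc_q\frac{\widetilde G_{bq}(\beta)}{\widetilde S_b(\beta)^q}\Big\}.
\end{equation}
A submodel is fitted by using $\tilde\ell$ in place of $\hat\ell$.

\subsection{Asymptotic Properties}

Let $\varepsilon$ denote the desired accuracy. The quantities $p$, $V$ and $\varepsilon$ may depend on $n$, while $R$ is fixed.

\begin{condition}\label{c:data}
For every subject, $\|X_i(t)\|_\infty\le1$ for all $t$, and the path $X_i$ has total variation at most $V$ in the norm $\|\cdot\|_\infty$.
\end{condition}

\begin{condition}\label{c:rate}
(i) $p=n^{o(1)}$ and $\log p/\log\log n\to\gamma\in[0,\infty]$; (ii) $\varepsilon^{-2}=n^{a+o(1)}$ with $0<a\le1$; (iii) $1+V=n^{v+o(1)}$ with $0\le v\le a$.
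\end{condition}

Condition~\ref{c:data} concerns the observed data only. It does not require independent subjects, a correct model, or large risk sets. Condition~\ref{c:rate} names the exponents, and whole-data accuracy corresponds to $a=1$. Time-independent covariates have $v=0$. So do their products with a fixed polynomial basis on a bounded time interval, which \citet{su25} use to model time-varying effects. Define
\[
\theta=\max\Big(\frac{\gamma-1}{\gamma+1},\,0\Big),\qquad \rho=a\theta+v(1-\theta),
\]
with $\theta=1$ when $\gamma=\infty$. We use the tuning parameters
\begin{equation}\label{eq:tuning}
L=n^{a+1/m},\qquad k=\Big\lfloor\frac{(a-v)(1-\theta)}{2}\,\frac{\log n}{\log\log n}\Big\rfloor .
\end{equation}

\begin{theorem}\label{th:upper}
Assume Condition~\ref{c:rate}, and fix $\eta>0$ and an integer $m\ge5/\eta$. For all large $n$ and every dataset satisfying Condition~\ref{c:data}, the following hold.
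\begin{itemize}
\item[(i)] With probability at least $1-1/n$ over the draws, $\tilde\ell-\hat\ell$ and all its first and second partial derivatives are bounded in absolute value by $\varepsilon n^{-1/(3m)}$ throughout $\Theta$.
\item[(ii)] The summary has at most $n^{\rho+\eta}$ bits. Evaluating $\tilde\ell$ with its gradient and Hessian takes at most $n^{\rho+\eta}$ operations.
\item[(iii)] After sorting and Step 1, the summary is built with at most $n^{1+(a-v)\max(2\theta-1,0)+\eta}$ operations and covariate evaluations. This is $n^{1+\eta}$ when $\gamma\le3$.
\end{itemize}
\end{theorem}

The event in (i) does not refer to any submodel. It therefore covers all submodels and penalties at once, including those chosen after inspecting earlier fits.

\begin{corollary}\label{cor:fits}
In the setting of Theorem~\ref{th:upper}, fix a positive sequence $\sigma_n=n^{o(1)}$. Consider all submodels $M$ for which the $M\times M$ block of $\widehat\Sigma(0)$ has smallest eigenvalue at least $\sigma_n$, and all continuous convex penalties ${\rm pen}$, including zero. On the event in Theorem~\ref{th:upper}(i), for large $n$, the function $\tilde\ell$ is concave on $\Theta_M$. Moreover, the maximizers of $\tilde\ell-{\rm pen}$ and $\hat\ell-{\rm pen}$ over $\Theta_M$ are at Euclidean distance $o(\varepsilon)$, uniformly in $M$ and ${\rm pen}$.
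\end{corollary}

With $\varepsilon=n^{-1/2}$, each fit from the summary inherits any root-$n$ limit distribution of the whole-data fit. The information matrix is reproduced as well. The next theorem shows that no other way of summarizing the data achieves a smaller exponent.

\begin{theorem}\label{th:lower}
Assume Condition~\ref{c:rate} with $\gamma>1$, and fix $\eta>0$. For all large $n$ there are a finite family $\mathcal{P}$ of laws and a collection $\cM$ of submodels, each of size at most $\log n$, with the following properties.
\begin{itemize}
\item[(i)] Each $P\in\mathcal{P}$ satisfies Condition~\ref{c:data} and follows a Cox model with $\lambda_0=1$, at most two nonzero coefficients, and conditionally independent censoring. The covariates are time-independent if $v=0$. Also $\|\beta_M^*(P)\|_1\le R/2$ for all $M\in\cM$.
\item[(ii)] For $n$ independent records, with probability tending to one uniformly over $\mathcal{P}$, the $M\times M$ blocks of $\widehat\Sigma(0)$, $M\in\cM$, have eigenvalues bounded below by a positive constant, and
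$\max_{M\in\cM}\|\hat\beta_M-\beta_M^*(P)\|_\infty\le n^{-1/2+o(1)}$.
\item[(iii)] Suppose that a possibly randomized procedure reduces the $n$ records to $B$ bits and computes estimates $\check\beta_M$ from these bits. If
\[
P\Big\{\max_{M\in\cM}\|\check\beta_M-\beta_M^*(P)\|_\infty\le\varepsilon\Big\}\ge\frac12\quad\text{for every }P\in\mathcal{P},
\]
then $B\ge n^{\rho-\eta}$. The same holds with $\hat\beta_M$ in place of $\beta_M^*(P)$.
\end{itemize}
\end{theorem}

The procedure in (iii) may know $\mathcal{P}$ and $\cM$ and may use unlimited computation. By (ii), the submodels are well conditioned and the whole data estimate them at essentially the usual rate. The obstacle is therefore the size of the summary.

Let $B^*$ be the least $B$ such that every dataset satisfying Condition~\ref{c:data} can be encoded in $B$ bits from which $\widehat U$ is recoverable to within $\varepsilon$ in each coordinate, uniformly on $\Theta$. The two theorems give \eqref{eq:main}.

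\begin{corollary}\label{cor:size}
Under Condition~\ref{c:rate} with $\gamma>1$, we have $B^*=n^{\rho+o(1)}$.
\end{corollary}

For $\gamma\le1$ and $v=0$, Theorem~\ref{th:upper} already gives $B^*\le n^{o(1)}$. For $\gamma\le1$ and $v>0$ we claim only the upper bound.

\subsection{Connection with Subsampling and Moment Methods}

Like MCox, the estimator $\widetilde G_{bq}$ corrects a subsample by moments computed from much larger samples. MCox estimates the coefficients of its correction at one fitted parameter. Here the coefficients $\beta^\alpha/\alpha!$ are known for every $\beta$, so the same moments serve all submodels.

The exponent comes from a simple balance. Take $a=1$, $v=0$ and $1<\gamma<\infty$, and ignore factors $n^{o(1)}$ and $n^{O(1/m)}$. If $k!=n^{\kappa}$, there are $n^{\kappa(\gamma-1)}$ moments of degree at most $k$. The Taylor remainder has size $n^{-\kappa}$, so a subsample of size $n^{1-2\kappa}$ estimates it to accuracy $n^{-1/2}$. Using only a subsample means $\kappa=0$ and costs $n$. Using only the Taylor moments means $\kappa=1/2$ and costs $n^{(\gamma-1)/2}$. The two parts are equal at $\kappa=1/(\gamma+1)$, where they cost $n^{\theta}$. At $\gamma=3$, either ingredient used alone in this way costs $n$, and the combination costs $n^{1/2}$.

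The terms with $q\ge2$ in \eqref{eq:recon} serve a different purpose. A first-order expansion of the logarithm about the exact block average $G_{b1}$ gives the grouped objective of \citet{iash26}, whose error is quadratic in the change of $S$ within a block. An expansion of order $m$ raises this power to $m+1$. For bounded $V$, it therefore suffices to use $n^{1/m+o(1)}$ blocks.

\section{Concluding Remark}\label{sec:concl}

For bounded covariates and coefficients in a fixed $\ell_1$ ball, one moment-assisted summary can replace the data in fitting all well-conditioned Cox submodels. When $\gamma>1$, its size has the best possible exponent in both the accuracy and the variation of the covariates. The results concern exponents. The factors $n^{o(1)}$ and the constants depending on $m$ and $R$ may be large at realistic sample sizes, and we report no numerical study. We have not treated unbounded covariates, baseline hazard estimation, or sandwich variance estimation for misspecified submodels.

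\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proofs of Theorems 1 and 2}

Constants $C$ and $o(1)$ terms may depend on the fixed parameters and on the sequences in Condition~\ref{c:rate}. They do not depend on the dataset, the submodel, or the member of $\mathcal{P}$. Suppose that $k=\lfloor\kappa\log n/\log\log n\rfloor$ with $\kappa>0$ fixed and $\gamma<\infty$. Stirling's formula and the bounds $(x/k)^k\le\binom xk\le(ex/k)^k$ give
\begin{equation}\label{eq:count}
C^k=n^{o(1)},\quad k!=n^{\kappa+o(1)},\quad k^k=n^{\kappa+o(1)},\quad \binom{p+k}{k}\le n^{\kappa\max(\gamma-1,0)+o(1)},
\end{equation}
and $\binom{\lfloor p/2\rfloor}{k}=n^{\kappa(\gamma-1)+o(1)}$ if $\gamma>1$. We need three lemmas.

\begin{lemma}\label{lem:hoeff}
Let $\mathcal{E}$ be a set of diameter $n^{O(1)}$ in a Euclidean space of dimension $n^{o(1)}$. Let $f_i$ be independent random complex-valued functions on $\mathcal{E}$ with $|f_i|\le a_i$. Suppose that $\sum_if_i$ always has Lipschitz constant at most $n^{O(1)}$. Then, with probability at least $1-n^{-4}$,
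\[
\sup_{\mathcal{E}}\Big|\sum_i(f_i-Ef_i)\Big|\le n^{o(1)}\Big(\sum_ia_i^2\Big)^{1/2}+n^{-4}.
\]
\end{lemma}

\begin{proof}
The supremum exceeds the maximum over a net of mesh $n^{-C}$ by at most $n^{-4}$. The net can be chosen with $\exp\{n^{o(1)}\}$ points. Apply Hoeffding's inequality to the real and imaginary parts at each point, and take a union bound.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $F$ be continuous and strongly concave with modulus $\sigma$ on a compact convex subset of $\mathbb{R}^p$, and let $\|\nabla H\|_\infty\le\epsilon$ there. If $x$ maximizes $F$ and $x'$ maximizes $F+H$, then $\|x-x'\|_2\le2p^{1/2}\epsilon/\sigma$.
\end{lemma}

\begin{proof}
We have $\sigma\|x-x'\|_2^2/2\le F(x)-F(x')\le H(x')-H(x)\le p^{1/2}\epsilon\|x-x'\|_2$.
\end{proof}

\begin{lemma}\label{lem:pole}
Fix $R_0\in(0,1/4]$. For an integer $J\ge0$, let $s=R_0/\{2(J+1)\}$ and
\[
\Phi(z)=2^{-J}\sum_{u\in\{-1,1\}^J}\frac{u_1\cdots u_J}{z+\exp(s\sum_lu_l)} .
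\]
For every $\zeta\in[-1/2,1/2]$ there is $z_*\in[1,2]$ with $|\Phi(z_*)+\zeta z_*\Phi'(z_*)|\ge C^{-(J+1)}$, where $C$ depends only on $R_0$.
\end{lemma}

\begin{proof}
Put $z_i=e^{(2i-J)s}\in[1/2,2]$ for $0\le i\le J$. Then $z_0\le1$ and $z_i-z_0\ge is$. The function $\Phi$ has simple poles at the points $-z_i$, and its residue at $-z_0$ is $(-2)^{-J}$. Let
\[
\Psi=\Phi+\zeta z\Phi'=(1-\zeta)\Phi+\zeta(z\Phi)' .
\]
A derivative has zero residue, so the residue of $\Psi$ at $-z_0$ has modulus at least $2^{-J-1}$. Also $Q(z)=\Psi(z)\prod_{i=0}^J(z+z_i)^2$ is a polynomial of degree at most $2J+1$.

On the circle $|z+z_0|=s/2$ we have $|z+z_i|\ge is/2$ for $i\ge1$. By the residue theorem, some point of this circle satisfies
\[
|Q(z)|\ge2^{-J-1}(s/2)^{2J+1}(J!)^2\ge C^{-(J+1)},
\]
where we used $J!\ge\{(J+1)/e\}^J$. The circle lies in $|z|\le2$.

Bernstein's growth inequality states that a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $\max_{\pm}|x\pm\sqrt{x^2-1}|^N\le(2|x|+1)^N$ at any complex $x$. Taking $x=2z-3$ gives $\max_{[1,2]}|Q|\ge15^{-(2J+1)}C^{-(J+1)}$. Since $\prod_i(z+z_i)^2\le16^{J+1}$ on $[1,2]$, the lemma follows.
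\end{proof}

\subsection*{Proof of Theorem 1}

Write $\delta=1/m$ and $\kappa=(a-v)(1-\theta)/2$. We work on the complex set
\[
\Theta_{\mathbb{C}}=\{\beta\in\mathbb{C}^p:\|{\rm Re}\,\beta\|_1\le R+1,\ \|{\rm Im}\,\beta\|_1\le1\}.
\]
If $\beta\in\Theta_{\mathbb{C}}$ and $\|x\|_\infty\le1$, then $e^{\beta^{\T}x}$ has modulus at most $e^{R+1}$ and real part at least $e^{-R-1}\cos1$. The same bounds hold for the averages $S$ and $\widetilde S_b$. With principal logarithms, $\hat\ell$ and $\tilde\ell$ are thus holomorphic near $\Theta_{\mathbb{C}}$. Rounding the covariates changes $\tilde\ell$ by $O(n^{-2})$ on this set, so we ignore rounding in proving (i).

We first count the blocks. If $j\in\cR_{i+1}$, then $|\cR_{i+1}|\ge|\cR(Y_j)|$. Hence
\[
\sum_id_i\le\sum_{j=1}^n\frac{V}{|\cR(Y_j)|}+\sum_i\log\frac{|\cR_i|}{|\cR_{i+1}|}\le(V+1)(1+\log n),
\]
and $K\le\min(n,n^{v+\delta+o(1)})$.

To pass from $S(t_i,\beta)$ to $S(t_{i+1},\beta)$, first replace $\cR_i$ by $\cR_{i+1}$ and then update the covariates. This shows that $|S(t_{i+1},\beta)-S(t_i,\beta)|\le Cd_i$ on $\Theta_{\mathbb{C}}$. Thus $S$ varies by at most $Cn^{-\delta}$ within a block. By Lemma~\ref{lem:hoeff}, with probability at least $1-n^{-3}$, every $\widetilde S_b$ is within $n^{-\delta}$ of its mean on $\Theta_{\mathbb{C}}$. On this event,
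\[
|S(t_i,\beta)/\widetilde S_b(\beta)-1|\le Cn^{-\delta}
\]
for every $b$ and every failure $i$ in block $b$. Let $\ell^\dagger$ be \eqref{eq:recon} with $G_{bq}$ in place of $\widetilde G_{bq}$. Expand $\log(S/\widetilde S_b)$ to order $m$ about one, and use \eqref{eq:power} and $\sum_bw_b\le1$. This gives
\begin{equation}\label{eq:bias}
\sup_{\Theta_{\mathbb{C}}}|\ell^\dagger-\hat\ell|\le Cn^{-(m+1)\delta}\le C/n .
\end{equation}

Now condition on the pilots. Then $\tilde\ell$ has mean $\ell^\dagger$, and its random part is a sum with one independent term for each draw in Step 3. Put $C_1=m(R+2)$, so that $|\beta^{\T}W_{bq}|\le C_1$. A draw used for degree $j$ contributes at most $Cw_bC_1^j/(j!\,r_{bj})$ in modulus. By the Taylor remainder bound, this also holds for a subsample draw with $j=k+1$. The squares of these bounds sum to at most
\[
C\sum_{b=1}^K\sum_{j=1}^{k+1}\frac{w_b^2C_1^{2j}}{(j!)^2r_{bj}}\le\frac{C(k+1)C_1^{2k+2}}{L}=n^{-a-\delta+o(1)} .
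\]
The random sum has a bounded Lipschitz constant in the $\ell_1$ norm. Lemma~\ref{lem:hoeff} and \eqref{eq:bias} therefore give, with probability at least $1-1/n$,
\begin{equation}\label{eq:complex}
\sup_{\Theta_{\mathbb{C}}}|\tilde\ell-\hat\ell|\le n^{-(a+\delta)/2+o(1)}\le\varepsilon n^{-\delta/3}/4 .
\end{equation}
For $\beta\in\Theta$ and real $u$ with $\|u\|_1\le1$, the disc $\{\beta+zu:|z|\le1\}$ lies in $\Theta_{\mathbb{C}}$. Cauchy's estimates bound the first and second derivatives in direction $u$ by one and two times the bound in \eqref{eq:complex}. A mixed partial derivative is the difference of the second derivatives in the directions $(e_i+e_j)/2$ and $(e_i-e_j)/2$, where $e_i$ are the coordinate vectors. This proves (i).

For (ii), note that $\rho=a-2\kappa\ge v$, and that $\rho=v+\kappa\max(\gamma-1,0)$ if $\gamma<\infty$. If $\kappa=0$, which includes the case $\gamma=\infty$, then $k=0$ and no moments are stored. By \eqref{eq:count}, the numbers of moments and of subsample vectors are at most
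\[
mK\binom{p+k}{k}\le n^{\rho+\delta+o(1)}\quad\text{and}\quad
mK+\frac{mL}{\{(k+1)!\}^2}\le n^{\rho+\delta+o(1)} .
\]
There are at most $n^{v+4\delta+o(1)}$ pilot vectors. After rounding, each stored number is a rational with $O\{(k+1)\log n\}$ bits. Each stored item adds $n^{o(1)}$ operations to an evaluation of $\tilde\ell$ and its first two derivatives. Since $p=n^{o(1)}$ and $5\delta\le\eta$, part (ii) follows.

For (iii), forming $\hat\mu$ and generating all draws takes at most $n^{1+4\delta+o(1)}$ operations. If $\kappa>0$, averaging the monomials takes at most
\[
n^{o(1)}\Big\{K\binom{p+k}{k}+L\max_{1\le j\le k}\frac{(p+k)^j}{(j!)^3}\Big\}
\]
operations. Because $j!\ge(j/e)^j$ and $(k/j)^j\le e^k$, the maximum is at most
\[
e^{3k}\max_{j\le k}\{e^3(p+k)/k^3\}^j\le n^{\kappa\max(\gamma-3,0)+o(1)} .
\]
Finally, $\kappa\max(\gamma-3,0)=(a-v)\max(2\theta-1,0)$. \qed

\subsection*{Proof of Corollary 1}

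For $\beta\in\Theta$, the tilted probabilities on a risk set are at least $e^{-2R}$ times the uniform ones. A variance is a minimum of mean squared deviations, so $\widehat\Sigma(\beta)\succeq e^{-2R}\widehat\Sigma(0)$. Hence $\hat\ell$ and $\hat\ell-{\rm pen}$ are strongly concave on $\Theta_M$ with modulus $e^{-2R}\sigma_n$. The Hessian of $\tilde\ell-\hat\ell$ has operator norm at most $p\varepsilon=o(\sigma_n)$, so $\tilde\ell$ is concave there. Lemma~\ref{lem:perturb} bounds the distance between the maximizers by $2e^{2R}p^{1/2}\varepsilon n^{-1/(3m)}/\sigma_n=o(\varepsilon)$. \qed

\subsection*{Proof of Theorem 2}

We divide follow-up into windows and place one unknown sign in each $k$-way interaction of the covariates in many of these windows. A submodel selects an interaction through its \emph{signal} covariates. Its \emph{address} covariates determine how the windows are weighted. We show that the targets of all these submodels together determine most of the signs.

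\paragraph{Step 1: parameters.}
Unused covariates can be set to zero, and $\rho$ is continuous at $\gamma=\infty$. We may therefore assume $1<\gamma<\infty$. Choose $\kappa>0$ and $v'$, with $v'=0$ if $v=0$ and $0<v'<v$ otherwise, such that
\begin{equation}\label{eq:choice}
a':=v'+\kappa(\gamma+1)<a,\qquad v'+\kappa(\gamma-1)>\rho-\eta .
\end{equation}
This is achieved by taking $v'$ close to $v$ and $\kappa$ slightly below $(a-v')/(\gamma+1)$. Let
\[
k=\Big\lfloor\frac{\kappa\log n}{\log\log n}\Big\rfloor,\qquad
J=\Big\lfloor\frac{v'\log n}{(\gamma-1)\log\log n}\Big\rfloor,
\]
and let $2^d$ be the largest power of two not exceeding $p/\{3(J+1)\}$.

The covariates are a time-independent pair $Z=(Z_1,Z_2)$, a set of $\lfloor p/2\rfloor$ signal covariates, and $J2^d$ address covariates indexed by $(l,x)\in\{1,\dots,J\}\times\mathbb{F}_2^d$. Write $\chi(x,x')=(-1)^{x\cdot x'}$ for $x,x'\in\mathbb{F}_2^d$.

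There are $K=2^{(d+1)J}$ windows, indexed by $(b,\sigma)\in(\mathbb{F}_2^d)^J\times\{-1,1\}^J$. A window is \emph{active} if $\sigma_l=1$ and $b_l\ne0$ for all $l$. Let $\cB$ be the set of indices $b$ of active windows. If $J=0$ there is one window, and it is active. Let $N$ be the number of $k$-subsets $I$ of the signal covariates. Then
\[
K=n^{v'+o(1)},\qquad|\cB|=(2^d-1)^J=n^{v'+o(1)},\qquad N=n^{\kappa(\gamma-1)+o(1)} .
\]

Let $\xi=(\xi_{bI})$ be an array of $|\cB|N$ signs, and put $\lambda=\{2N(p+3\log n)\}^{-1/2}$. Call $\xi$ \emph{admissible} if
\begin{equation}\label{eq:density}
1+\lambda\sum_I\xi_{bI}\prod_{i\in I}u_i
\end{equation}
is nonnegative for all $b\in\cB$ and $u\in\{-1,1\}^{\lfloor p/2\rfloor}$. It is then a density with respect to the uniform law. By Hoeffding's inequality, a uniformly random array is inadmissible with probability at most $K2^pe^{-p-3\log n}=o(1)$.

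\paragraph{Step 2: the laws.}
For admissible $\xi$ we define a law $P_\xi$. It involves $w\in(0,1/2)$ and $\vartheta\in\mathbb{R}^2$, which are chosen in Step 3 and do not depend on $\xi$. With probability $w$, the pair $Z$ is uniform on $\{-1,1\}^2$. Otherwise $Z=0$. Given $Z$, the other covariates are constant within windows and independent between windows. In window $(b,\sigma)$ they are of one of three types.
\begin{itemize}
\item[I.] Address covariate $(l,x)$ equals $\sigma_l\chi(x,b_l)$, and the signal covariates are zero.
\item[II.] The address covariates are zero. The signal covariates have density \eqref{eq:density} in an active window and are independent uniform signs otherwise.
\item[III.] All are independent signs, with mean $Z_1/2$ for address covariates and $Z_2/2$ for signal covariates.
\end{itemize}
Type III occurs if and only if $Z\ne0$. If $Z=0$, types I and II occur in the ratio $(1-2w):w$. The three types thus have probabilities $1-2w$, $w$ and $w$. Each path has variation at most $2(K-1)$, which is at most $V$ for large $n$.

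Given the covariate paths, let failure and censoring be independent, with hazards $e^{\vartheta^{\T}Z}$ and $1+e^{\|\vartheta\|_1}-e^{\vartheta^{\T}Z}$, and end follow-up at time one. This is a Cox model with at most two nonzero coefficients. The two hazards have a constant sum, so $Y$ is independent of the paths. Given $\Delta=1$, it is still independent of the paths, whose law is then tilted by $e^{\vartheta^{\T}Z}$. Take the windows to be $K$ intervals that partition $[0,1)$ and have equal probability under the law of $Y$. Then
\begin{equation}\label{eq:pop}
\ell_{P_\xi}(\beta)=P_\xi(\Delta=1)\{\beta^{\T}\mu-f_\xi(\beta)\},
\end{equation}
where $\mu=E\{X(Y)\mid\Delta=1\}$ and $f_\xi$ is the average over windows of the log moment generating function of the covariates.

Type I has mean zero after averaging over $\sigma$, and type II has mean zero because $k\ge2$. Hence the address coordinates of $\mu$ equal $E(Z_1\mid\Delta=1)/2$, and the signal coordinates equal $E(Z_2\mid\Delta=1)/2$. In particular, $\mu$ does not depend on $\xi$.

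\paragraph{Step 3: the submodels and their targets.}
A submodel $M=(A,I)$ in $\cM$ contains one address covariate $(l,A_l)$ for each $l$, where $A\in(\mathbb{F}_2^d)^J$, and a $k$-subset $I$ of the signal covariates. For large $n$, its size is $J+k\le\log n$, and $|\cM|\le n$. In Steps 3--5, vectors and gradients are restricted to the coordinates of $M$. Write $\beta_{(l)}$ for the address coefficients and $\beta_i$, $i\in I$, for the signal coefficients.

Every $k$-subset other than $I$ contains an index outside $I$. So only the term $\xi_{bI}$ of \eqref{eq:density} affects the law of the covariates in $M$. Their moment generating function in window $(b,\sigma)$ is
\begin{equation}\label{eq:mgf}
(1-2w)\Big[\exp\Big\{\sum_l\beta_{(l)}\sigma_l\chi(A_l,b_l)\Big\}+z(\beta)+\xi_{bI}\,y(\beta)\Big],
\end{equation}
with the last term absent in inactive windows. Here
\[
z(\beta)=\frac{w}{1-2w}\Big\{\prod_{i\in I}\cosh\beta_i+\phi(\beta)\Big\},\qquad
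y(\beta)=\frac{w\lambda}{1-2w}\prod_{i\in I}\sinh\beta_i,
\]
and $\phi$ is the moment generating function of type III. As functions of $J+k$ variables, $z$ and $y$ are the same for all windows and all $M\in\cM$.

Let $R_0=\min(R,1)/4$. Let $\beta^\circ$ have address coordinates $s=R_0/\{2(J+1)\}$ and signal coordinates $h=R_0/(2k)$, so that $\|\beta^\circ\|_1\le R_0$. Put $D=\sum_{i\in I}\partial/\partial\beta_i$ and
\[
\zeta=\frac{Dz(\beta^\circ)/z(\beta^\circ)}{Dy(\beta^\circ)/y(\beta^\circ)} .
\]
The numerator is at most $k$ in absolute value, and the denominator is $k\coth h$. Thus $|\zeta|\le1/2$. Moreover, $\zeta$ does not depend on $w$. Take $z_*$ from Lemma~\ref{lem:pole}, and choose $w$ so that $z(\beta^\circ)=z_*$. At $\beta^\circ$ the expression in braces in $z$ lies in $[2e^{-1/4},2e^{1/4}]$, so $w$ is bounded away from $0$ and $1/2$. By \eqref{eq:count},
\begin{equation}\label{eq:scales}
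y_0:=y(\beta^\circ)=n^{-\kappa(\gamma+1)/2+o(1)},\qquad \delta_n:=y_0K^{-1/2}=n^{-a'/2+o(1)} .
\end{equation}

Let $f_0$ be $f_\xi$ with all $\xi_{bI}$ replaced by zero. Because of the average over $\sigma$, it is the same function for every $M$, and it is symmetric within the address coordinates and within the signal coordinates. So $\nabla f_0(\beta^\circ)$ has a common address coordinate $m_1$, taken to be zero if $J=0$, and a common signal coordinate $m_2$. We have $\nabla f_0(0)=0$. The entries of $\nabla^2f_0$ are averages of covariances of variables in $[-1,1]$, so they are bounded by one. Hence $|m_1|,|m_2|\le1/4$.

Let $\vartheta$ maximize $2m_1\vartheta_1+2m_2\vartheta_2-\log Ee^{\vartheta^{\T}Z}$. This function vanishes at zero and is at most $\log(4/w)-\|\vartheta\|_1/2$. A maximizer therefore exists and is bounded in $n$, and $P_\xi(\Delta=1)$ and $P_\xi(Y=1)$ are bounded away from zero. The first-order condition gives $E(Z\mid\Delta=1)=(2m_1,2m_2)$, that is,
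\[
\mu=\nabla f_0(\beta^\circ).
\]

Given type III and $Z$, the covariates in $M$ are independent with variance $3/4$. Their covariance matrix in any window thus has smallest eigenvalue at least $3w/4$. As in the proof of Corollary~\ref{cor:fits}, $f_\xi$ is strongly convex on $\Theta_M$ with modulus $3we^{-2R}/4$. By \eqref{eq:mgf}, $\|\nabla f_\xi(\beta^\circ)-\mu\|_2\le y_0n^{o(1)}$. Strong convexity now shows that the target $\beta_M^*(\xi):=\beta_M^*(P_\xi)$ satisfies
\begin{equation}\label{eq:near}
\|\beta_M^*(\xi)-\beta^\circ\|_1\le y_0n^{o(1)} .
\end{equation}
In particular, $\|\beta_M^*(\xi)\|_1\le R/2$, and so $\nabla f_\xi\{\beta_M^*(\xi)\}=\mu$. This proves (i) for every admissible $\xi$.

\paragraph{Step 4: the family.}
For $b\in\cB$, put $e_{bA}(\beta)=\exp\{\sum_l\beta_{(l)}\chi(A_l,b_l)\}$ and
\[
g_{bA}(\beta)=\frac12D\log\frac{e_{bA}(\beta)+z(\beta)+y(\beta)}{e_{bA}(\beta)+z(\beta)-y(\beta)} .
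\]
By \eqref{eq:mgf}, any two admissible arrays satisfy
\begin{equation}\label{eq:H}
H_M(\beta):=Df_\xi(\beta)-Df_{\xi'}(\beta)=\frac1K\sum_{b\in\cB}(\xi_{bI}-\xi'_{bI})\,g_{bA}(\beta).
\end{equation}

Let $\mathcal{N}=\{\beta:\|\beta-\beta^\circ\|_\infty\le h/k\}$. Since $J=O(k)$, this set has $\ell_1$ diameter $o(1)$. On $\mathcal{N}$, the function $y$ and its partial derivatives up to order three are at most $Ck^3y_0$ in absolute value. The function $e_{bA}+z$ is bounded below there and has bounded partial derivatives up to order three. So $g_{bA}$ and its partial derivatives up to order two are at most $y_0n^{o(1)}$ on $\mathcal{N}$. By Lemma~\ref{lem:hoeff} and a union bound, a uniformly random array satisfies
\begin{equation}\label{eq:good}
\max_{(A,I)\in\cM}\ \sup_{\beta\in\mathcal{N}}\Big\|\frac1K\sum_{b\in\cB}\xi_{bI}\nabla g_{bA}(\beta)\Big\|_\infty\le\delta_nn^{o(1)}
\end{equation}
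with probability tending to one.

Thus at least half of all arrays are admissible and satisfy \eqref{eq:good}. By Hoeffding's inequality, the proportion of arrays that differ from a given one in fewer than $|\cB|N/4$ entries is at most $\exp(-|\cB|N/8)$. Greedy selection yields a set $\Xi$ of admissible arrays satisfying \eqref{eq:good}, any two of which differ in at least $|\cB|N/4$ entries, with
\begin{equation}\label{eq:packing}
|\Xi|\ge\tfrac12\exp(|\cB|N/8).
\end{equation}
Set $\mathcal{P}=\{P_\xi:\xi\in\Xi\}$.

\paragraph{Step 5: separation of the targets.}
There is a single function $g$ on $\{-1,1\}^J$ such that
$g_{bA}(\beta^\circ)=g\{\chi(A_1,b_1),\dots,\chi(A_J,b_J)\}$ for all $b$ and $A$. Let $\hat g=2^{-J}\sum_uu_1\cdots u_J\,g(u)$. With $Dz$ and $Dy$ evaluated at $\beta^\circ$,
\begin{align*}
\hat g&=\tfrac12\{(Dz+Dy)\Phi(z_*+y_0)-(Dz-Dy)\Phi(z_*-y_0)\}\\
&=Dy\,\{\Phi(z_*)+\zeta z_*\Phi'(z_*)\}+O(y_0^2n^{o(1)}).
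\end{align*}
Here we used $y_0Dz=\zeta z_*Dy$ and $|\Phi''|\le16$ on $[1/2,3]$. We have $Dy\ge y_0$ and $C^{J+1}=n^{o(1)}$, and $y_0$ is polynomially small. Lemma~\ref{lem:pole} therefore gives $|\hat g|\ge y_0n^{-o(1)}$.

Let $A$ be uniform on $(\mathbb{F}_2^d)^J$. The functions $\psi_b(A)=\prod_l\chi(A_l,b_l)$ are orthonormal. For $b,b'\in\cB$,
\[
E_A\{\psi_b(A)\,g_{b'A}(\beta^\circ)\}=
\begin{cases}\hat g,&b=b',\\0,&b\ne b'.\end{cases}
\]
The first case holds because the $\chi(A_l,b_l)$ are independent uniform signs. In the second case, $b_l$ and $b'_l$ are distinct and nonzero for some $l$, so they are linearly independent over $\mathbb{F}_2$. Then $\chi(A_l,b_l)$ has mean zero and is independent of all the other factors.

Take distinct $\xi,\xi'\in\Xi$. Apply Bessel's inequality to \eqref{eq:H} as a function of $A$, and average over $I$:
\[
\frac{1}{|\cM|}\sum_{M\in\cM}H_M(\beta^\circ)^2\ge\frac{\hat g^2}{K^2N}\sum_{b,I}(\xi_{bI}-\xi'_{bI})^2\ge\frac{\hat g^2|\cB|}{K^2}\ge\delta_n^2n^{-o(1)} .
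\]
So $|H_M(\beta^\circ)|\ge\delta_nn^{-o(1)}$ for some $M$. By \eqref{eq:near}, the target $\beta_M^*(\xi)$ lies in $\mathcal{N}$. By \eqref{eq:near} and \eqref{eq:good}, moving from $\beta^\circ$ to this target changes $H_M$ by at most $\delta_ny_0n^{o(1)}$. Hence $|H_M\{\beta_M^*(\xi)\}|\ge\delta_nn^{-o(1)}$.

The first-order conditions for $\xi$ and $\xi'$ have the same right side $\mu$, so
\[
H_M\{\beta_M^*(\xi)\}=Df_{\xi'}\{\beta_M^*(\xi')\}-Df_{\xi'}\{\beta_M^*(\xi)\}.
\]
The entries of $\nabla^2f_{\xi'}$ are bounded by one, so this difference is at most $k(J+k)\|\beta_M^*(\xi)-\beta_M^*(\xi')\|_\infty$ in absolute value. With \eqref{eq:scales}, we conclude that
\begin{equation}\label{eq:sep}
\max_{M\in\cM}\|\beta_M^*(\xi)-\beta_M^*(\xi')\|_\infty\ge n^{-a'/2-o(1)}\quad\text{for all distinct }\xi,\xi'\in\Xi .
\end{equation}

\paragraph{Step 6: conclusion.}
Under $P=P_\xi$, with probability tending to one, all risk sets have at least $n/C$ members. Given $Y_1,\dots,Y_n$, the covariate paths are independent and have their unconditional law. Apply Lemma~\ref{lem:hoeff} at each $Y_i<1$. It shows that $S(Y_i,\beta)$ and its first two derivatives are within $n^{-1/2+o(1)}$ of those of $s_P(Y_i,\beta)$, uniformly in $i$ and $\beta\in\Theta$.

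After $S$ is replaced by $s_P$, the functions $\widehat U$ and $\widehat\Sigma$ become averages of independent bounded terms. A second application of Lemma~\ref{lem:hoeff} shows that their entries are within $n^{-1/2+o(1)}$ of those of $\nabla\ell_P$ and $-\nabla^2\ell_P$ on $\Theta$. By \eqref{eq:pop} and Step 3, $\ell_P$ is strongly concave on each $\Theta_M$, $M\in\cM$, with modulus bounded away from zero. Part (ii) follows from this and Lemma~\ref{lem:perturb}.

Given a procedure as in (iii), estimate $\xi$ by the element of $\Xi$ whose targets are closest to $(\check\beta_M)$ in the maximum norm. Since $a'<a\le1$, the separation \eqref{eq:sep} exceeds $2\{\varepsilon+n^{-1/2+o(1)}\}$ for large $n$. In both versions of (iii), the estimate of $\xi$ is therefore correct with probability at least $1/3$ under every $P_\xi$.

For any fixed value of the procedure's random seed, this estimate takes at most $2^B$ values. Its probability of success, averaged over $\Xi$, is thus at most $2^B/|\Xi|$. By \eqref{eq:packing} and \eqref{eq:choice},
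\[
B\ge\log_2(|\Xi|/3)\ge n^{v'+\kappa(\gamma-1)-o(1)}\ge n^{\rho-\eta}
\]
for large $n$. \qed

\subsection*{Proof of Corollary 2}

For the upper bound, encode each dataset by a realization of the summary for which Theorem~\ref{th:upper}(i) holds.

For the lower bound, take any encoding that determines $\widehat U$ to within $\varepsilon$. Given a string, select a dataset encoded by that string and report its submodel estimates. Its score is within $2\varepsilon$ of the score of the actual data. On the event in Theorem~\ref{th:lower}(ii), Lemma~\ref{lem:perturb} shows that the reported estimates are within $Cp^{1/2}\varepsilon\le p\varepsilon$ of $\hat\beta_M$ for all $M\in\cM$. The accuracy $p\varepsilon$ satisfies Condition~\ref{c:rate} with the same $a$. Theorem~\ref{th:lower}(iii) then gives $B^*\ge n^{\rho-\eta}$ for large $n$. Since $\eta$ is arbitrary, the result follows. \qed

\end{document}
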